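# A generalized KM theorem for point-to-set mappings and its applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Krasnoselski-Mann (KM) theorem does not carry over directly to point-to-set mappings: we show that, with either of the two natural nearest-point choices, the iterates can circle forever in the plane. We give an explicit corrected KM iteration for a nonexpansive point-to-set mapping with nonempty closed values on a Hilbert space. It converges strongly to a fixed point whenever the mapping leaves some nonempty bounded closed convex set invariant. Each step uses one point of one value, chosen by Nadler's rule, and the relaxation factors are any numbers in $(0,1]$ with divergent sum. The values need not be compact or convex, and no endpoint condition is imposed. With unit factors and suitable parameters, the residual bound is within a factor arbitrarily close to one of the best possible bound for single-valued operators. A perturbed version and two applications are also given.

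Key words: fixed point, point-to-set mapping, KM iteration, strong convergence, proximal point algorithm, variational inequality

## 1 Introduction and preliminary

Many algorithms for feasibility and optimization problems are instances of the KM iteration [2]

$$x^{k+1}=(1-\alpha_k)x^k+\alpha_kNx^k,\quad k=0,1,\cdots \tag{1.1}$$

for a nonexpansive operator $N$ on a real Hilbert space $\mathcal H$. If $N$ has a fixed point, $\alpha_k\in(0,1)$ and $\sum\alpha_k(1-\alpha_k)=+\infty$, then $\{x^k\}$ converges weakly to a fixed point [18]. Yang and Zhao [22] studied variable, inexact and perturbed forms of (1.1). They closed by suggesting an extension of the iteration and the theorem to point-to-set mappings. That extension is the subject of this paper.

The obvious candidate is

$$x^{k+1}=(1-\alpha_k)x^k+\alpha_ky^k,\quad y^k\in Nx^k. \tag{1.2}$$

Its difficulty is that $y^k$ may be farther from a fixed point than $x^k$ is. Earlier work restores the decrease of this distance by an extra hypothesis. Sastry and Babu [19] and Panyanak [16] choose $y^k$ nearest to a fixed point that is already known. Song and Wang [21] use the selection rule of Nadler [15], but assume the *endpoint condition*, namely $Np=\{p\}$ at every fixed point $p$. Shahzad and Zegeye [20] replace this condition by nonexpansivity of the mapping that sends $x$ to its nearest points in $Nx$. In another direction, Medjic [14] obtains convergence of successive approximations for compact-valued mappings that are typical in the sense of Baire category.

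We show that (1.2) can fail without such hypotheses, and that evaluating $N$ at a slightly shifted point repairs it. The corrected iteration converges strongly to a fixed point whenever it is bounded, provided $\sum\alpha_k=+\infty$ and the selection errors satisfy a summability condition. It is bounded whenever $N$ leaves a nonempty bounded closed convex set invariant. The proof does not use the existence theorems of Markin [13] and Lim [10], which require compact values.

The shift combines two known devices. One is the anchor of Halpern [6], whose analysis by Lieder [9] and Kim [7] is the model for our energy estimate. The other is the stop operator of hysteresis theory [8], which we use at infinitely many scales. The idea that adaptively chosen one-sided constraints can force a bounded sequence to converge comes from the games of Malý and Zelený [12] and Deville and Matheron [4]; see also [3].

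We now fix the terminology. All point-to-set mappings have nonempty closed values. Such a mapping $N$ is *nonexpansive* (*ne*) if

$$\operatorname{dist}(y,Nx')\le\|x-x'\|\quad\text{for all }x,x'\text{ and all }y\in Nx.$$

Equivalently, $H(Nx,Nx')\le\|x-x'\|$, where $H$ is the Hausdorff distance. A point $p$ is *fixed* if $p\in Np$. We write $P_C$ for the projection onto a closed convex set $C$, and $B(\rho)$ for the closed ball of radius $\rho\ge0$ about the origin.

By an *invariant set* we mean a nonempty bounded closed convex set $C$ with $Nx\subset C$ for all $x\in C$. If $N$ is single-valued and has a fixed point $p$, then $\{p\}$ is an invariant set. If $N$ is defined only on an invariant set $C$, we extend it to $\mathcal H$ as $NP_C$, which is *ne* and has the same fixed points.

A sequence $\{x^k\}$ has $n$ *jumps of size* $\delta$ if there are indices $k_1<l_1\le k_2<\cdots\le k_n<l_n$ with $\|x^{l_i}-x^{k_i}\|\ge\delta$ for every $i$.

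**Lemma 1.1** *If $C$ is an invariant set of a ne mapping $N$ and $y\in Nz$, then $\operatorname{dist}(y,C)\le\operatorname{dist}(z,C)$.*

Proof. We have $\operatorname{dist}(y,C)\le\operatorname{dist}(y,NP_Cz)\le\|z-P_Cz\|$. □

The next lemma contains the standard properties of the stop operator that we need.

**Lemma 1.2** *Let $s\in B(\rho)$, $d\in\mathcal H$, $s'=P_{B(\rho)}(s+d)$ and $e=s+d-s'$. Then*

$$\langle e,d\rangle\ge\|e\|^2,\qquad 2\langle s,d\rangle\ge\|s'\|^2-\|s\|^2-\|d\|^2+2\rho\|e\|.$$

Proof. The projection is radial, so $\langle e,s'\rangle=\rho\|e\|\ge\langle e,s\rangle$. Since $s'-s=d-e$, this gives the first inequality. The second follows from $\|s+d\|^2=\|s'\|^2+2\rho\|e\|+\|e\|^2$. □

Section 2 contains the convergence theorems, followed by examples that show their limits. Section 3 treats an inclusion problem and a variational inequality, and section 4 lists some remaining questions.

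## 2 Generalized KM theorems for point-to-set mappings

Fix $x^0\in\mathcal H$, factors $\alpha_k\in(0,1]$, and parameters $\kappa\in(0,1]$ and $r>0$. Put

$$t_0=2-\alpha_0,\qquad t_{k+1}=t_k+\alpha_k,\qquad \omega_j=\frac1{j(j+1)},\qquad r_j=2^{-j}r\quad(j\ge1).$$

Thus $t_k\ge2$ for $k\ge1$, and $\sum_j\omega_j=1$. Let $r_{j,k}=r_j$ if $k\ge2^j$, and $r_{j,k}=0$ otherwise. Starting from $s_j^0=0$, we iterate

$$u^k=(1+\kappa)(x^k-x^0)-\kappa\sum_{j\ge1}\omega_js_j^k,\qquad z^k=x^k-\frac{u^k}{t_k}, \tag{2.1}$$

$$x^{k+1}=(1-\alpha_k)x^k+\alpha_ky^k,\qquad y^k\in Nz^k, \tag{2.2}$$

$$s_j^{k+1}=P_{B(r_{j,k})}(s_j^k+x^{k+1}-x^k). \tag{2.3}$$

The point $y^0\in Nx^0$ is arbitrary. The later points obey Nadler's rule

$$\|y^{k+1}-y^k\|\le\|z^{k+1}-z^k\|+\varepsilon_k,\qquad \eta:=\sum_{k=0}^{+\infty}t_{k+1}\varepsilon_k<+\infty, \tag{2.4}$$

where $\varepsilon_k\ge0$. For a *ne* mapping this choice is always possible when $\varepsilon_k>0$. If the values are convex or compact, a point of $Nz^{k+1}$ nearest to $y^k$ satisfies (2.4) with $\varepsilon_k=0$. At step $k\ge1$ at most $\log_2k$ of the vectors $s_j^k$ are nonzero, so the sum in (2.1) is finite.

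**Theorem 2.1** *Let $N$ be a ne point-to-set mapping on $\mathcal H$, let $\sum\alpha_k=+\infty$, and let (2.1)–(2.4) hold.*

*(a) If $N$ has an invariant set, then $\{x^k\}$ is bounded.*

*(b) If $\{x^k\}$ is bounded, then $\{x^k\}$, $\{y^k\}$ and $\{z^k\}$ converge strongly to the same fixed point of $N$.*

*(c) Suppose $\|y^0-x^0\|\le M$ and $\|x^k-x^0\|\le M$ for all $k$, and put $L=4M+2\eta$. Then*

$$\operatorname{dist}(z^k,Nz^k)\le\|y^k-z^k\|\le\frac{6M+2\eta}{t_k}, \tag{2.5}$$

*and for each $j\ge1$ the number of jumps of size $3r_j$ in $\{x^k\}$ is at most*

$$2^j+\frac{j(j+1)4^jL^2}{2\kappa r^2}. \tag{2.6}$$

Proof. After a translation we may take $x^0=0$.

Let $C$ be an invariant set and put $m=\operatorname{dist}(0,C)+r$. For $k\ge1$ we have $t_k\ge1+\kappa$, so $z^k$ is a convex combination of $x^k$ and the point $\frac{\kappa}{1+\kappa}\sum_j\omega_js_j^k\in B(r)$. Also $z^0=x^0$. Hence $\operatorname{dist}(x^k,C)\le m$ implies the same bound for $z^k$, then for $y^k$ by Lemma 1.1, and then for $x^{k+1}$. By induction,

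$$\operatorname{dist}(x^k,C),\ \operatorname{dist}(y^k,C)\le\operatorname{dist}(0,C)+r. \tag{2.7}$$

This proves (a).

Now let $M$ be as in (c), and set

$$w^k=y^k-x^k,\qquad d^k=x^{k+1}-x^k=\alpha_kw^k,\qquad c_j^k=x^k-s_j^k,\qquad b^k=\kappa\sum_j\omega_jc_j^k.$$

Then $u^k=x^k+b^k$. The vector projected in (2.3) is $x^{k+1}-c_j^k$, so $c_j^{k+1}$ lies on the segment joining $c_j^k$ and $x^{k+1}$. Therefore

$$\|c_j^k\|\le M,\qquad\|s_j^k\|\le2M,\qquad\|b^k\|\le\kappa M,\qquad\|u^k\|\le2M. \tag{2.8}$$

Since $r_{j,k}$ is nondecreasing in $k$, Lemma 1.2 applies to (2.3), and its vector $e$ is $e_j^k:=c_j^{k+1}-c_j^k$.

We first estimate $E_k:=t_k^2\|w^k\|^2$. Fix $k$, omit this index, and write $t'=t_{k+1}$ and $f=(b^{k+1}-b^k)/\alpha$. By Lemma 1.2 and convexity,

$$\langle w,f\rangle=\frac{\kappa}{\alpha^2}\sum_j\omega_j\langle d,e_j\rangle\ge\frac{\kappa}{\alpha^2}\Big\|\sum_j\omega_je_j\Big\|^2=\frac{\|f\|^2}{\kappa}. \tag{2.9}$$

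From $u^{k+1}=u+\alpha(w+f)$ we obtain

$$z^{k+1}-z^k=\frac{\alpha}{t'}\,v,\qquad v:=(t'-1)w+\frac ut-f. \tag{2.10}$$

Since $w^{k+1}=y^{k+1}-y^k+(1-\alpha)w$, rule (2.4) gives

$$\sqrt{E_{k+1}}\le A+\eta_k,\qquad A:=\alpha\|v\|+(1-\alpha)t'\|w\|,\qquad\eta_k:=t'\varepsilon_k.$$

It follows that

$$E_{k+1}\le A^2+2\eta_k\sqrt{E_{k+1}}. \tag{2.11}$$

Indeed, this is clear if $\sqrt{E_{k+1}}\le\eta_k$, and otherwise it follows by squaring $\sqrt{E_{k+1}}-\eta_k\le A$.

Because $\alpha(t'-1)+(1-\alpha)t'=t$, the Cauchy-Schwarz inequality yields

$$\begin{aligned}A^2&\le t\Big(\frac{\alpha\|v\|^2}{t'-1}+(1-\alpha)t'\|w\|^2\Big)\\&=E_k+2\langle d,u\rangle+\alpha t\Big(\frac{\|u/t-f\|^2}{t'-1}-2\langle w,f\rangle\Big).\end{aligned}$$

The same inequality also gives

$$\frac{\|u/t-f\|^2}{t'-1}\le\frac{\|u/t\|^2}{t'-1-\kappa/2}+\frac{\|f\|^2}{\kappa/2}.$$

Together with (2.9), this shows that

$$A^2\le E_k+2\langle d^k,u^k\rangle+\gamma_k\|u^k\|^2,\qquad\gamma_k:=\frac{\alpha_k}{t_k(t_{k+1}-1-\kappa/2)}. \tag{2.12}$$

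Next we estimate the inner product in (2.12). Put

$$\Phi_k=(1+\kappa)\|x^k\|^2-\kappa\sum_j\omega_j\|s_j^k\|^2,\qquad G_k=2\kappa\sum_j\omega_jr_{j,k}\|e_j^k\|.$$

The identity $2\langle d^k,x^k\rangle=\|x^{k+1}\|^2-\|x^k\|^2-\|d^k\|^2$ and the second inequality of Lemma 1.2 give

$$2\langle d^k,u^k\rangle\le\Phi_{k+1}-\Phi_k-\|d^k\|^2-G_k.$$

Combining this with (2.11) and (2.12), we find that $W_k:=E_k-\Phi_k$ satisfies

$$W_{k+1}+G_k\le W_k-\|d^k\|^2+\gamma_k\|u^k\|^2+2\eta_k\sqrt{E_{k+1}}. \tag{2.13}$$

Since $t_{k+1}\ge2$, we have $t_{k+1}-1-\kappa/2\ge t_{k+1}/4$, and so $\gamma_k\le4(1/t_k-1/t_{k+1})$. As $u^0=0$ and $t_1=2$, it follows that $\sum\gamma_k\|u^k\|^2\le8M^2$. Moreover $W_0=E_0\le4M^2$ and $\Phi_n\le2M^2$. Summing (2.13) gives

$$E_n+\sum_{k<n}G_k\le14M^2+2\eta\max_{k\le n}\sqrt{E_k}.$$

Thus $\mu=\max_{k\le n}\sqrt{E_k}$ satisfies $\mu^2\le14M^2+2\eta\mu$, whence $\mu\le L$. Consequently

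$$t_k\|w^k\|\le L,\qquad\sum_{k=0}^{+\infty}G_k\le14M^2+2\eta L\le L^2. \tag{2.14}$$

Since $y^k-z^k=w^k+u^k/t_k$, the first bound proves (2.5). The second gives, for every $j$,

$$\sum_{k\ge2^j}\|c_j^{k+1}-c_j^k\|\le\frac{L^2}{2\kappa\omega_jr_j}. \tag{2.15}$$

So $\{c_j^k\}_k$ is a Cauchy sequence. As $\|x^k-c_j^k\|\le r_j$, we obtain $\limsup_{k,l\to\infty}\|x^k-x^l\|\le2r_j$ for every $j$. Hence $\{x^k\}$ converges strongly to some point $p$. Since $t_k\to+\infty$, (2.8) and (2.14) show that $z^k\to p$ and $y^k\to p$. Finally,

$$\operatorname{dist}(p,Np)\le\|p-y^k\|+\|z^k-p\|\to0,$$

and $Np$ is closed. This proves (b).

At most $2^j$ jumps start before the index $2^j$. During every later jump of size $3r_j$, the point $c_j^k$ moves by at least $r_j$. Thus (2.6) follows from (2.15). □

Remark. The vectors $s_j^k$ act as friction. Each motion of size $3r_j$ uses a fixed amount of the finite total in (2.14). By (2.6), the number of jumps of size $\delta$ is $O(\delta^{-2}\log^2(1/\delta))$ as $\delta\to0$, with a constant depending only on $M,\eta,\kappa$ and $r$.

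The invariant set in (a) cannot be replaced by the mere existence of a fixed point. For $Nx=\{0,x+1\}$ on $\mathbb R$, the choice $y^k=z^k+1$ obeys (2.4) and has $|y^k-z^k|=1$ for all $k$.

The next theorem shows that the friction costs almost nothing in the residual bound.

**Theorem 2.2** *Let $N$ be ne, with an invariant set $C\subset x^0+B(R)$. Let (2.1)–(2.4) hold with $\alpha_k\equiv1$, $r\le R$ and $\eta\le\kappa R$. Then*

$$\|y^k-z^k\|\le\frac{(2+65\kappa)R}{k+1},\qquad k=0,1,\cdots \tag{2.16}$$

Proof. We keep the notation of the preceding proof, with $x^0=0$. By (2.7) we may take $M=3R$, so $L\le14R$. Now $t_k=k+1$, $\|d^k\|^2=(W_k+\Phi_k)/t_k^2$ and $\gamma_k\le(1+\kappa)/t_k^2$. By (2.8), $\|u^k\|^2-\|x^k\|^2\le3\kappa M^2$, and hence

$$(1+\kappa)\|u^k\|^2-\Phi_k=(1+\kappa)(\|u^k\|^2-\|x^k\|^2)+\kappa\sum_j\omega_j\|s_j^k\|^2\le10\kappa M^2.$$

Therefore (2.13) gives

$$W_{k+1}\le(1-t_k^{-2})W_k+10\kappa M^2t_k^{-2}+2L\eta_k.$$

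Since $t_0=1$, induction shows that $W_k\le10\kappa M^2+2L\sum_{i<k}\eta_i\le118\kappa R^2$ for $k\ge1$.

Fix $k$, omit this index, and let $g=y-z$. The identity $(1+\kappa)x=u+\kappa\sum_j\omega_js_j$ and convexity give $\Phi\le\|u\|^2$. Since $E=\|tg-u\|^2$, it follows that $t^2\|g\|^2-2t\langle g,u\rangle\le W$. Multiply by $1-1/t$ and use $(1-1/t)u=z+b$. We obtain

$$t(t-1)\|g\|^2-2t\langle g,z+b\rangle\le118\kappa R^2. \tag{2.17}$$

This also holds for $k=0$, when the left side is zero.

Let $q=P_Cy$. By Lemma 1.1, $\|y-q\|\le\|z-q\|$, that is, $2\langle g,z\rangle\le2\langle g,q\rangle-\|g\|^2$. Insert this in (2.17) and use $\|q+b\|\le(1+3\kappa)R$. The number $X=t\|g\|$ then satisfies

$$X^2\le(2+6\kappa)RX+118\kappa R^2.$$

Either $X\le2R$, or division by $X$ gives $X\le(2+6\kappa)R+59\kappa R$. □

Remark. Park and Ryu [17] proved the following lower bound. For every deterministic method that produces $z^k$ from $k$ evaluations, there is, in sufficiently high dimension, a single-valued *ne* operator $N$ with a fixed point $p\ne x^0$ such that $\|z^k-Nz^k\|\ge2\|x^0-p\|/(k+1)$. Taking $C=\{p\}$, we see that neither the order in (2.16) nor the constant 2 can be improved.

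We now allow the mapping to be known only approximately. Following the single-valued definition in [22], let

$$D_\rho(N_k,N)=\sup_{\|x\|\le\rho}H(N_kx,Nx).$$

**Theorem 2.3** *Let $N$ and $N_k$ be ne point-to-set mappings on $\mathcal H$, and let $N$ have an invariant set. Suppose that $\sum\alpha_k=+\infty$, $\sum t_{k+1}\varepsilon_k<+\infty$, and $\sum t_kD_\rho(N_k,N)<+\infty$ for every $\rho>0$. In (2.1)–(2.3), take $y^k\in N_kz^k$ instead of $y^k\in Nz^k$, with*

$$\|y^{k+1}-y^k\|\le\operatorname{dist}(y^k,N_{k+1}z^{k+1})+\varepsilon_k.$$

*Then $\{x^k\}$ converges strongly to a fixed point of $N$.*

Proof. Let $C\subset B(\rho)$ be invariant for $N$. As in Lemma 1.1,

$$\operatorname{dist}(y^k,C)\le\operatorname{dist}(z^k,C)+D_\rho(N_k,N).$$

The induction leading to (2.7) now gives

$$\operatorname{dist}(x^k,C),\ \operatorname{dist}(z^k,C)\le\operatorname{dist}(x^0,C)+r+\sum_{i<k}D_\rho(N_i,N).$$

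So $\{x^k\}$ and $\{z^k\}$ lie in some ball $B(\bar\rho)$. With $\delta_k=D_{\bar\rho}(N_k,N)$ we have

$$\|y^{k+1}-y^k\|\le\|z^{k+1}-z^k\|+\delta_k+\delta_{k+1}+\varepsilon_k.$$

Since $t_{k+1}\le2t_k$, these errors satisfy the summability condition in (2.4). The derivation of (2.14) and (2.15) did not use the inclusion $y^k\in Nz^k$. Hence the three sequences again have a common strong limit $p$, and $\operatorname{dist}(p,Np)\le\|p-y^k\|+\delta_k+\|z^k-p\|\to0$. □

The following theorem shows that the uncorrected iteration fails, even for compact convex values in the plane.

**Theorem 2.4** *There is a ne mapping $N$ from a closed disc $C\subset\mathbb R^2$ to the compact convex subsets of $C$, not all of whose points are fixed, with the following property. Let $x^0\in C$ not be fixed, and let $\alpha_k\in(0,1]$ with $\sum\alpha_k=+\infty$. In (1.2) take $y^0=P_{Nx^0}x^0$, and for $k\ge1$ use either of the rules*

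$$y^k=P_{Nx^k}x^k,\qquad y^k=P_{Nx^k}y^{k-1}.$$

*Then the cluster points of $\{x^k\}$ form the whole unit circle.*

Proof. Identify $\mathbb R^2$ with $\mathbb C$ and let $C=B(5/4)$. For $x=ae^{i\theta}\in C$, where $a\ge0$, put

$$\sigma=\max\{a-1,0\},\qquad\ell(a)=a(1-\sigma^4),\qquad\varphi(a)=\sigma^3/3,$$

$$Nx=\{\lambda e^{i\psi}:\ 0\le\lambda\le\ell(a),\ \ \theta+\varphi(a)\le\psi\le\theta+\pi/2\}.$$

This is a compact convex sector in $C$, and the fixed points form the unit disc. We have $0.9\le\ell'\le1$ and $\varphi'=\sigma^2$. For $a>0$,

$$\ell^2(\varphi'^2+a^{-2})\le(1-\sigma^4)^2(1+2\sigma^4)\le1.$$

To prove that $N$ is *ne*, it suffices to show that the support function $h(x)$ of $Nx$ in each direction $e^{i\chi}$ is 1-Lipschitz in $x$. We have $h=\ell\max\{\cos\Theta,0\}$, where $\Theta$ is the angular distance from $\chi$ to $[\theta+\varphi,\theta+\pi/2]$. Where $\Theta=0$ or $\Theta\ge\pi/2$, we have $h=\ell$ or $h=0$. Elsewhere $\Theta$ equals $\theta+\varphi-\chi$ or $\chi-\theta-\pi/2$, modulo $2\pi$. In the first case

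$$\begin{aligned}|\nabla h|^2&=(\ell'\cos\Theta-\ell\varphi'\sin\Theta)^2+\ell^2a^{-2}\sin^2\Theta\\&\le\cos^2\Theta+\ell^2(\varphi'^2+a^{-2})\sin^2\Theta\le1,\end{aligned}$$

because the cross term is nonpositive. The second case is the same without the term in $\varphi'$. As $h$ is continuous and piecewise $C^1$, it is 1-Lipschitz.

For $a>1$, consider the corner $\tau(x)=x(1-\sigma^4)e^{i\varphi}$ of the sector. Every $y\in Nx$ satisfies $\operatorname{Re}(y/\tau(x))\le1$ and $\operatorname{Im}(y/\tau(x))\ge0$. Therefore

$$\operatorname{Re}\frac{\zeta}{\tau(x)}\ge1,\quad\operatorname{Im}\frac{\zeta}{\tau(x)}\le0\quad\Longrightarrow\quad P_{Nx}\zeta=\tau(x). \tag{2.18}$$

Since $\cos\varphi\ge1-\sigma^4$, this applies to $\zeta=x$. So the first rule gives

$$x^{k+1}=m_kx^k,\qquad m_k=1-\alpha_k+\alpha_k(1-\sigma_k^4)e^{i\varphi(a_k)}.$$

Here $1-2\alpha_k\sigma_k^4\le\operatorname{Re}m_k\le|m_k|\le1-\alpha_k\sigma_k^4$. Writing $\psi_k=\arg m_k$, we get

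$$\alpha_k\sigma_k^4\le a_k-a_{k+1}\le3\alpha_k\sigma_k^4,\qquad\frac{\alpha_k\sigma_k^3}{4}\le\operatorname{Im}m_k\le\psi_k\le\frac{\operatorname{Im}m_k}{\operatorname{Re}m_k}\le\alpha_k\sigma_k^3. \tag{2.19}$$

Thus $\sigma_k$ stays positive, and it decreases to zero because $\sum\alpha_k=+\infty$. The inequality $\sigma_{k+1}\ge\sigma_k(1-3\alpha_k\sigma_k^3)$ then forces $\sum\alpha_k\sigma_k^3=+\infty$. Hence $|x^k|\to1$, $\psi_k\to0$ and $\sum\psi_k=+\infty$, which proves the assertion for the first rule.

The second rule produces the same sequence. Indeed,

$$\frac{\tau(x^k)}{\tau(x^{k+1})}=\frac{\ell(a_k)}{\ell(a_{k+1})}e^{-i\beta},\qquad\beta=\psi_k+\varphi(a_{k+1})-\varphi(a_k).$$

By (2.19), $0\le\varphi(a_k)-\varphi(a_{k+1})\le3\alpha_k\sigma_k^6$, so $0\le\beta\le\alpha_k\sigma_k^3$. From $\ell'\ge0.9$ and $\ell\le5/4$ we obtain

$$\ell(a_{k+1})/\ell(a_k)\le1-\alpha_k\sigma_k^4/2\le1-\beta^2/2\le\cos\beta.$$

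Now (2.18) gives $P_{Nx^{k+1}}\tau(x^k)=\tau(x^{k+1})$. □

Theorem 2.1 holds for every choice of the $y^k$ allowed by (2.4). We finish this section with three limits on such a guarantee. A *method* is any rule that starts from $z^0=0$ and computes $z^{k+1}$ from $y^0,\dots,y^k$. A choice $y^k\in Nz^k$ is *admissible* if $\|y^{k+1}-y^k\|\le\|z^{k+1}-z^k\|$ for all $k$. The constructions adapt Besicovitch's strategy in the lion and man problem [11].

**Proposition 2.1** *(a) Theorem 2.1(b) is false for $\kappa=0$ and $\alpha_k\equiv1$, that is, for Halpern's iteration.*

*(b) Let $N\equiv B(1)$ in $\mathbb R^2$. Suppose a method gives $y^k-z^k\to0$ for every admissible choice. If $\delta>0$ and $(4n+1)\delta^2\le1$, then some admissible choice has $n$ jumps of size $\delta$.*

*(c) Let $N\equiv[0,1]^3$ in $(\mathbb R^3,\|\cdot\|_1)$. For every method there is an admissible choice for which $\{y^k\}$ and $\{z^k\}$ have no common limit.*

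Proof. (a) Let $N\equiv B(2)$ in $\mathbb R^2$, $x^0=0$ and $\|x^1\|=1$. For $k\ge1$ let $d^k=x^{k+1}-x^k$ have length $1/(k+1)$ and be perpendicular to $x^k$, pointing counterclockwise. Put $y^k=x^{k+1}$. Then $\|x^k\|^2=\sum_{i\le k}i^{-2}<2$, and by (2.10)

$$\|z^{k+1}-z^k\|=\frac1{k+2}\Big\|(k+1)d^k+\frac{x^k}{k+1}\Big\|\ge\frac1{k+2}=\|y^{k+1}-y^k\|.$$

The angular increments tend to zero and have infinite sum, so $\{x^k\}$ does not converge.

(b) Start with $\|y^0\|=\delta$. Given $y^k\ne z^k$, take a unit vector $e\perp y^k$ with $\langle e,y^k-z^k\rangle\ge0$. The point $q=y^k+\delta e$ satisfies $\|q-z^k\|>\delta$. Let $\lambda_l=\sum_{i=k}^{l-1}\|z^{i+1}-z^i\|$, and choose $y^l=y^k+\lambda_le$ while $\lambda_l\le\delta$. During this time

$$\|y^l-z^l\|\ge\|q-z^l\|-\|q-y^l\|\ge\|q-z^k\|-\delta>0.$$

By hypothesis, there is therefore a first $l$ with $\lambda_l>\delta$. Choose $y^l=y^k+\lambda e\ne z^l$ with $\delta\le\lambda\le\min\{\lambda_l,2\delta\}$. This makes one jump and increases the squared norm by at most $4\delta^2$. Repeat the construction $n$ times, and then keep $y^l$ constant.

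(c) Parametrize the polygon through the $z^k$ by arclength as $z(\lambda)$. Let $y(\lambda)$ move at unit speed along the edges of the cube, starting from a vertex other than $z^0$. At an integer time $n$, with $g=y(n)-z(n)\ne0$, it takes the edge in a coordinate $i$ for which $|g_i|$ is least. The next vertex $q$ satisfies

$$\|q-z(n)\|_1\ge1-|g_i|+\sum_{j\ne i}|g_j|\ge1+\|g\|_\infty.$$

Hence $\|y(\lambda)-z(\lambda)\|_1\ge\|g\|_\infty>0$ along this edge. Let $y^k$ be the position of $y$ at the time corresponding to $z^k$. This choice is admissible and depends only on $z^0,\dots,z^k$.

If the polygon has finite length, then $\|y^k-z^k\|_1$ stays away from zero. If it has infinite length and $\{z^k\}$ converges, then the steps tend to zero while $y$ runs through infinitely many edges. In that case $\{y^k\}$ does not converge. □

Remark. When $\alpha_k\equiv1$ we have $x^{k+1}=y^k$. So (b) shows that the jump bound (2.6) is optimal up to its logarithmic factor. Part (c) shows that no method has the guarantee of Theorem 2.1 in all normed spaces, even in dimension three.

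## 3 Applications

Throughout this section $\sum\alpha_k=+\infty$.

### 3.1 Application to the proximal point algorithm without monotonicity

Let $T$ be an upper semicontinuous point-to-set mapping on $\mathbb R^n$ with compact convex values. We seek $x$ with $0\in Tx$. Instead of monotonicity, assume that

$$\forall x,x',\ \forall v\in Tx,\ \exists v'\in Tx':\quad\langle v'-v,x'-x\rangle\ge0. \tag{3.1}$$

This is the relaxed one-sided Lipschitz condition [5] for $-T$, with constant zero. It holds, for example, for $Tx=\operatorname{conv}\{f_1(x),\dots,f_m(x)\}$ with continuous monotone $f_i$, although this mapping need not be monotone. For $c>0$ consider the reflected resolvent

$$Nz=\{x-cv:\ v\in Tx,\ x+cv=z\}.$$

Its fixed points are the zeros of $T$. The following argument is essentially the solvability argument of Beyn and Rieger [1].

**Lemma 3.1** *The mapping $N$ has nonempty closed values and is ne.*

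Proof. The values are closed because the graph of $T$ is closed. Take $v\in Tx$, put $z=x+cv$, and let $z'$ be arbitrary. The mapping

$$\Gamma(\xi)=\{z'-\xi-cv':\ v'\in T\xi,\ \langle v'-v,\xi-x\rangle\ge0\}$$

is upper semicontinuous with nonempty compact convex values. Every $g\in\Gamma(\xi)$ satisfies

$$\langle g,\xi-x\rangle\le\langle z'-z,\xi-x\rangle-\|\xi-x\|^2.$$

So $\Gamma$ points strictly inward on a large sphere about $x$, and it has a zero $x'$ by Kakutani's theorem. Thus $z'=x'+cv'$ with $v'\in Tx'$ and $\langle v'-v,x'-x\rangle\ge0$. Finally,

$$\|(x'-cv')-(x-cv)\|^2=\|z'-z\|^2-4c\langle v'-v,x'-x\rangle\le\|z'-z\|^2.\qquad\square$$

With $z^k$ given by (2.1), the choice of $y^k$ becomes a proximal step:

$$\xi^k+cv^k=z^k,\qquad v^k\in T\xi^k,\qquad y^k=2\xi^k-z^k.$$

Rule (2.4) with $\varepsilon_k=0$ asks for $\langle v^{k+1}-v^k,\xi^{k+1}-\xi^k\rangle\ge0$. The proof of Lemma 3.1 shows that such a step always exists.

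Suppose also that, for some $\rho$, we have $\langle v,x\rangle\ge0$ whenever $\|x\|\ge\rho$ and $v\in Tx$. For these pairs $\|x-cv\|\le\|x+cv\|$, while $x-cv$ is bounded for $\|x\|\le\rho$. Hence a large ball is invariant for $N$. By Theorem 2.1, the whole sequence $\{\xi^k\}$ converges to a zero of $T$, and $\|v^k\|=O(1/t_k)$.

### 3.2 Application to the variational inequality problem

Let $C\subset\mathcal H$ be nonempty, bounded, closed and convex, and let $F$ be a point-to-set mapping on $C$ with bounded range. The problem is to find $\bar x\in C$ and $\bar v\in F\bar x$ such that

$$\langle\bar v,x-\bar x\rangle\ge0,\quad\forall x\in C. \tag{3.2}$$

Assume that there is $\nu>0$ for which

$$\forall x,x'\in C,\ \forall v\in Fx,\ \exists v'\in Fx':\quad\langle v'-v,x'-x\rangle\ge\nu\|v'-v\|^2.$$

For single-valued $F$ this is the co-coercivity used in [22]. For $0<\gamma\le2\nu$ and such a pair $v,v'$,

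$$\|(x'-\gamma v')-(x-\gamma v)\|^2\le\|x'-x\|^2-\gamma(2\nu-\gamma)\|v'-v\|^2.$$

Hence $Nz=P_Cz-\gamma F(P_Cz)$ is *ne*. Its range is bounded, so it has an invariant ball.

Apply (2.1)–(2.4), and write $y^k=P_Cz^k-\gamma v^k$ with $v^k\in F(P_Cz^k)$. By Theorem 2.1, $z^k$ and $y^k$ converge strongly to a fixed point $p$. Therefore

$$P_Cz^k\to\bar x:=P_Cp,\qquad v^k\to\bar v:=(\bar x-p)/\gamma\in F\bar x.$$

The projection inequality $\langle p-\bar x,x-\bar x\rangle\le0$ is exactly (3.2). Thus both components of a solution are obtained as strong limits, although the values of $F$ need be neither compact nor convex.

## 4 Further discussions

The direct extension of the KM theorem to point-to-set mappings is false. In Hilbert space, a shift of size $O(1/t_k)$ in the evaluation point gives strong convergence whenever an invariant set exists. Once boundedness is known, the proof compares only consecutive values of the mapping, which is why it needs no endpoint condition.

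Three questions are left open. The first is whether the logarithmic gap between (2.6) and Proposition 2.1(b) can be closed. The second is whether some scheme with coefficients fixed in advance can replace the nonlinear update (2.3); our examples exclude only the KM and Halpern iterations. The third concerns Theorem 2.3, whose condition $\sum t_kD_\rho(N_k,N)<+\infty$ is stronger than the condition $\sum\alpha_kD_\rho(N_k,N)<+\infty$ used for weak convergence in [22]. We do not know how far it can be relaxed.
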